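# SHARP LOWER BOUNDS IN THE MULTIVARIATE BAHADUR–KIEFER REPRESENTATION FOR COUPLED UNIFORM SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deheuvels (2009) computed the constant, of order $\sqrt d$, in the Bahadur–Kiefer law for a weighted sum of the remainders of $d$ independent uniform sequences. We keep each sequence i.i.d. uniform and ask how far dependence between the sequences can lower this constant. For i.i.d. vectors with any copula, and for $m$-dependent vectors, it cannot be lowered at all. The proof uses the recent solution of the real polarization problem. Copulas chosen as functions of the past can lower the constant, but by less than 7%. If the coupling may look $m_n$ steps ahead, where $m_n\to\infty$ and $m_n=o(n)$, we find the exact minimum, which is bounded in $d$. Over all couplings, the minimum is Kiefer's univariate constant. The three exact minima are obtained for arbitrary continuous weights.

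## 1. Introduction

### 1.1. An overview of the results

This paper concerns the constant in the multivariate Bahadur–Kiefer law of Deheuvels [6]. Fix $d\ge2$. A *coupling* is a sequence of random vectors $\mathbf U_i=(U_i(1),\dots,U_i(d))$, $i\ge1$, such that, for each $k$, the variables $U_1(k),U_2(k),\dots$ are i.i.d. uniform on $(0,1)$. Let $G_{n;k}$ and $Q_{n;k}$ be the empirical distribution and quantile functions of the $k$th sequence, and put
$$\alpha_{n;k}(t)=n^{1/2}(G_{n;k}(t)-t),\qquad \beta_{n;k}(t)=n^{1/2}(Q_{n;k}(t)-t),\qquad R_{n;k}=\alpha_{n;k}+\beta_{n;k}.$$
With $a_n=n^{1/4}(\log n)^{-1/2}(\log\log n)^{-1/4}$, the quantity of interest is
$$\mathcal L=\limsup_{n\to\infty}\ a_n\sup_{\mathbf t\in[0,1]^d}\Big|\sum_{k=1}^d\Big\{\prod_{j\ne k}t_j\Big\}R_{n;k}(t_k)\Big|.\tag{1.1}$$
By Theorem 1.1 of [6], if the $d$ sequences are independent, then $\mathcal L$ is almost surely equal to
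$$K_d=2^{-1/4}d^{3/4}\,\frac{(d-\frac34)^{d-\frac34}}{(d-\frac12)^{d-\frac12}}.\tag{1.2}$$
Note that $K_d\sim(2e)^{-1/4}\sqrt d$ as $d\to\infty$.

One might hope to improve on (1.2) by making the sequences antithetic. Whether this is possible depends on how the coupling uses time. Let $\mathcal G_n=\sigma(\mathbf U_1,\dots,\mathbf U_n)$.

- The coupling is *$m$-dependent* if $\{\mathbf U_i:i>n+m\}$ is independent of $\mathcal G_n$ for each $n$. Stationarity is not required.
- The coupling has *look-ahead $m_n$* if $\{U_i(k):i>n+m_n\}$ is independent of $\mathcal G_n$ for each $n$ and for each $k$ separately.

Here $m$ and $m_n$ are nonnegative integers. Look-ahead $0$ means that the conditional distribution function of $\mathbf U_{n+1}$ given $\mathcal G_n$ is a copula, which may depend on the past. Set
$$\tau=\frac{4d-3}{4d-2},\qquad \kappa_d=\frac{d^{5/4}-1}{d-1}-\frac54>0,$$
$$K_d^*=2^{1/4}\max_{\mathbf t\in[0,1]^d}\Big\{\sum_{k=1}^d2^{1-k}\sqrt{t_k(1-t_k)}\prod_{j\ne k}t_j^2\Big\}^{1/2}.\tag{1.3}$$

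**Theorem 1.1.** *Let $d\ge2$. The following statements about $\mathcal L$ hold almost surely.*

(i) *Every $m$-dependent coupling has $\mathcal L\ge K_d$. If the $\mathbf U_i$ are i.i.d., with copula $C$ and bivariate marginals $C_{jk}$, then $\mathcal L$ is constant and*
$$\mathcal L\ge K_d\Big\{1+\frac{\kappa_d}{d(d-1)}\sum_{j\ne k}\Big(\frac{C_{jk}(\tau,\tau)-\tau^2}{\tau(1-\tau)}\Big)^2\Big\}.\tag{1.4}$$
*As $C$ varies, this constant ranges exactly over $[K_d,\,d^{1/4}K_d]$.*

(ii) *Every coupling with look-ahead $0$ has*
$$\mathcal L\ge\Big(\frac{3d-2}{4d-3}\Big)^{1/4}K_d>0.93\,K_d,$$
*and some such coupling has $\mathcal L<K_d$.*

(iii) *Let $m_n\to\infty$ and $m_n=o(n)$. Every coupling with look-ahead $m_n$ has $\mathcal L\ge K_d^*$, and some such coupling has $\mathcal L=K_d^*$. Moreover, $2^{-1/4}<K_d^*<\min\{K_d,2^{1/4}\}$.*

(iv) *Every coupling has $2^{-1/4}\le\mathcal L\le d^{1/4}K_d$, and both bounds are attained.*

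Thus Deheuvels' constant is the minimum over all copulas. By (1.4), correlation of either sign at the level $\tau$ strictly increases it. In contrast, a look-ahead that grows arbitrarily slowly can remove the growth in $d$. We do not determine the exact infimum in (ii).

The univariate theory is due to Bahadur [3] and Kiefer [13]. Our reduction in §1.3 is a local, signed form of arguments of Shorack [19] and Deheuvels and Mason [7]. For dependent coordinates, the work on the empirical copula process in [22, 18, 5] bounds the order of such remainders. We know of no earlier optimization of the constant over the dependence structure.

Part (i) leads to the real polarization problem (see [4]), which was recently solved by Martínez and Ortega-Moreno [16]. We use the weighted form of their result, due to Galicer, Ortega-Moreno and Pinasco [10], and the isotropic decomposition of Ambrus [1].

In §1.2 we derive the required inequalities for correlation matrices. In §1.3 we reduce (1.1), with general weights, to a problem on the joint law of the iterated logarithm. The three exact minima are found in §2.2, and Theorem 1.1 is proved in §2.3.

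### 1.2. Some properties of correlation matrices

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$ norm, and a prime for transposition. Let $\Gamma$ be a $d\times d$ correlation matrix, and let $\mathbf c\in[0,\infty)^d$. Define
$$\Psi_{\mathbf c}(\mathbf z)=\sum_{k=1}^dc_k|z_k|^{1/2},\qquad \mathcal P(\mathbf c,\Gamma)=\max_{\mathbf y'\Gamma\mathbf y\le1}\Psi_{\mathbf c}(\Gamma\mathbf y)=\max_{|\mathbf x|\le1}\Psi_{\mathbf c}(\Gamma^{1/2}\mathbf x).$$
The function $\mathcal P$ is continuous, and Hölder's inequality gives $\mathcal P(\mathbf c,I)=\|\mathbf c\|_{4/3}$.

**Fact 1** (Euler–Jacobi; see [11, p. 671], [16, Lemma 3.1]). Suppose that $d$ quadratic polynomials on $\mathbb C^d$ have exactly $2^d$ common zeros, at which their Jacobian determinant $J$ does not vanish. Then the sum of $g/J$ over these zeros is $0$ for every polynomial $g$ of degree at most $d-1$.

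The next proposition is essentially contained in [16, 10, 1]. We include the argument in the form that we need.

**Proposition 1.1.** *Let $\Gamma$ be invertible, and let $p_1,\dots,p_d>0$ have sum $1$. There is a random vector $\mathbf y$, with finitely many values, such that $y_k(\Gamma\mathbf y)_k=p_k$ for all $k$ and $\mathbb E\,\mathbf y\mathbf y'=\operatorname{diag}(p_1,\dots,p_d)$.*

**Proof.** Let $\mathbf y\in\mathbb C^d$ solve these $d$ equations, and let $\mathbf v=\operatorname{Im}\mathbf y$. Taking imaginary parts in $(\Gamma\mathbf y)_k=p_k/y_k$ gives $\mathbf v'\Gamma\mathbf v=-\sum p_kv_k^2/|y_k|^2$, so $\mathbf v=0$.

The real solutions are the critical points of $\frac12\mathbf y'\Gamma\mathbf y-\sum p_k\log|y_k|$. On each open orthant this function is strictly convex, and it tends to $+\infty$ at the boundary and at infinity. Hence there are exactly $2^d$ solutions. At each of them,
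$$J(\mathbf y)=y_1\cdots y_d\,\det\big(\Gamma+\operatorname{diag}(p_k/y_k^2)\big)\ne0.$$
Give the solutions probabilities proportional to the positive numbers $1/(y_1\cdots y_dJ(\mathbf y))$.

For $j\ne k$, the polynomial $\prod_{l\ne j,k}(\Gamma\mathbf y)_l$ agrees on the solutions with a positive constant times $y_jy_k/(y_1\cdots y_d)$. By Fact 1, $\mathbb Ey_jy_k=0$. It follows that $p_k=\mathbb Ey_k(\Gamma\mathbf y)_k=\mathbb Ey_k^2$. □

The first inequality below also follows from [10, Theorem 1]. The second is a stability estimate.

**Proposition 1.2.** *For every correlation matrix $\Gamma$ and every $\mathbf c\in[0,\infty)^d$,*
$$\mathcal P(\mathbf c,\Gamma)\ge\|\mathbf c\|_{4/3}.\tag{1.5}$$
*For $\mathbf 1=(1,\dots,1)$, we have moreover*
$$\mathcal P(\mathbf 1,\Gamma)\ge d^{3/4}\Big\{1+\frac{\kappa_d}{d(d-1)}\sum_{j\ne k}\Gamma_{jk}^2\Big\}.\tag{1.6}$$

**Proof.** By continuity, we may assume that $\Gamma$ is invertible and that all $c_k>0$. Apply Proposition 1.1 with $p_k$ proportional to $c_k^{4/3}$, and put $\zeta_k=(\Gamma\mathbf y)_k^2/p_k=p_k/y_k^2$. Then $\mathbf y'\Gamma\mathbf y=1$ and $\mathbb E\zeta_k^{-1}=1$. By Jensen's inequality,
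$$\mathcal P(\mathbf c,\Gamma)\ge\sum_kc_kp_k^{1/4}\,\mathbb E\zeta_k^{1/4}\ge\sum_kc_kp_k^{1/4}=\|\mathbf c\|_{4/3}.\tag{1.7}$$

Now let $\mathbf c=\mathbf 1$, so that $p_k=1/d$. Then $\mathbb E\zeta_k=\sum_j\Gamma_{jk}^2$, and $\zeta_k\le d$ by the Cauchy–Schwarz inequality. The ratio
$$\frac{\zeta^{5/4}-1-\frac54(\zeta-1)}{(\zeta-1)^2}=\frac5{16}\int_0^1(1-s)\{1+s(\zeta-1)\}^{-3/4}\,ds$$
decreases in $\zeta>0$ and equals $\kappa_d/(d-1)$ at $\zeta=d$. Therefore
$$\zeta_k^{1/4}\ge\frac54-\frac1{4\zeta_k}+\frac{\kappa_d}{d-1}\Big(\zeta_k-2+\frac1{\zeta_k}\Big).$$
Taking expectations and using the first inequality in (1.7) gives (1.6). □

### 1.3. The weighted Bahadur–Kiefer process

Put $b_n=(2n\log\log n)^{1/2}$ for $n\ge3$, and $b_n=b_3$ for $n<3$. Let
$$h_n=b_n/n,\qquad r_n=(h_n\log n)^{1/2}=2^{1/4}/a_n,\qquad f_{n;k}=n^{1/2}\alpha_{n;k}/b_n,\qquad \sigma(t)=\sqrt{t(1-t)}.$$
The sup-norm is denoted by $\|\cdot\|$. We omit the index $k$ when only one sequence is involved.

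Let $\mathcal F$ be the compact set of absolutely continuous functions $f$ with $f(0)=f(1)=0$ and $\mathcal I(f):=\int_0^1\dot f^2\le1$. Such functions satisfy $f(t)^2\le\sigma(t)^2\mathcal I(f)$.

**Fact 2.** The following hold almost surely.

(a) (Kiefer [13]) $\limsup r_n^{-1}\|R_n\|=2^{-1/2}$.

(b) (Finkelstein [8]) The sequence $f_n$ is relatively compact in sup-norm, with limit set $\mathcal F$. In particular, uniformly in $s$ and $t$,
$$|f_n(t)|\le\sigma(t)+o(1),\qquad |f_n(t)-f_n(s)|\le|t-s|^{1/2}+o(1).\tag{1.8}$$

(c) (Stute [21]) For each $x>0$, $\ r_n^{-1}\sup_{|t-s|\le xh_n}|\alpha_n(t)-\alpha_n(s)|\to x^{1/2}$.

**Fact 3** (Kolmogorov; see [20, §5.2]). Let $\Sigma_n$ be a sum of independent centered variables, all bounded by a fixed constant, and let $s_n^2$ be its variance. If $x_n\to\infty$ and $x_n=o(s_n)$, then $\log\mathbb P(\Sigma_n\ge x_ns_n)\sim-x_n^2/2$.

**Proposition 1.3.** *For each closed interval $I\subseteq[0,1]$ of positive length and each $\epsilon=\pm1$, almost surely,*
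$$r_n^{-1}\sup_{t\in I}\epsilon R_n(t)-\sup_{t\in I}|f_n(t)|^{1/2}\to0.$$

**Proof.** We first show that, almost surely, for all rational $x\ne0$ and all nondegenerate closed intervals $J\subset(0,1)$ with rational endpoints,
$$\liminf_{n\to\infty}\ r_n^{-1}\sup_{t\in J}\epsilon\{\alpha_n(t)-\alpha_n(t-xh_n)\}\ge|x|^{1/2}.\tag{1.9}$$
Choose $n^{1/2+o(1)}$ points $t\in J$ for which the intervals between $t$ and $t-xh_n$ are disjoint. Fix $0<\gamma<1$. By Fact 3, each of the corresponding increments in (1.9) is at least $\gamma|x|^{1/2}r_n$ with probability $n^{-\gamma^2/2+o(1)}$.

Multinomial counts are negatively associated [12]. So the probability that no increment reaches this level is at most the product of the individual probabilities, and hence at most $\exp(-n^{(1-\gamma^2)/2+o(1)})$. The Borel–Cantelli lemma gives (1.9).

Next, the bound $|G_n(Q_n(t))-t|\le1/n$ and Fact 2(a) give, uniformly in $t$,
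$$R_n(t)=\alpha_n(t)-\alpha_n(Q_n(t))+O(n^{-1/2}),\qquad Q_n(t)=t-h_n\{f_n(t)+o(1)\}.$$
By Fact 2(b), it suffices to argue along a subsequence on which $f_n\to f\in\mathcal F$. Put $s=\sup_I|f|$. Fact 2(c) gives $\limsup r_n^{-1}\sup_I|R_n|\le s^{1/2}$. This is the upper bound, and it settles the case $s=0$.

If $0<\delta<s$, choose $J\subseteq I$ and $x$ as in (1.9), with $|x|>s-\delta$ and $|f-x|<\delta$ on $J$. Eventually, $|Q_n(t)-(t-xh_n)|\le2\delta h_n$ on $J$. By (1.9) and Fact 2(c),
$$\liminf\ r_n^{-1}\sup_I\epsilon R_n\ge(s-\delta)^{1/2}-(2\delta)^{1/2}.$$
Letting $\delta\downarrow0$ completes the proof. □

Now fix continuous real functions $w_1,\dots,w_d$ on $[0,1]^d$, and put $W=\sum\|w_k\|$. For bounded $\mathbf f=(f_1,\dots,f_d)$, define
$$\Phi(\mathbf f)=\sup_{\mathbf t\in[0,1]^d}\sum_{k=1}^d|w_k(\mathbf t)|\,|f_k(t_k)|^{1/2}.$$
The functional $\Phi$ is continuous, subadditive, and homogeneous of degree $1/2$. With $\mathbf f_n=(f_{n;1},\dots,f_{n;d})$, let
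$$\Lambda=\limsup_{n\to\infty}\Phi(\mathbf f_n).$$

**Corollary 1.1.** *For every coupling, almost surely,*
$$\limsup_{n\to\infty}\ a_n\sup_{\mathbf t\in[0,1]^d}\Big|\sum_{k=1}^dw_k(\mathbf t)R_{n;k}(t_k)\Big|=2^{1/4}\Lambda.\tag{1.10}$$

**Proof.** Let $T_n$ be the supremum in (1.10). Divide $[0,1]^d$ into finitely many cubes on which each $w_k$ oscillates by at most $\delta$, and freeze the weights on each cube. By Fact 2(a),(b), this eventually changes $T_n/r_n$ and $\Phi(\mathbf f_n)$ by at most $d\delta$.

With constant weights on a cube $I_1\times\dots\times I_d$, the variables separate. For either sign, Proposition 1.3 gives
$$r_n^{-1}\sup_{\mathbf t}\ \pm\sum_kw_kR_{n;k}(t_k)=\sum_k|w_k|\sup_{I_k}|f_{n;k}|^{1/2}+o(1).$$
Since $\delta$ is arbitrary, $T_n/r_n-\Phi(\mathbf f_n)\to0$. □

## 2. Extremal couplings

### 2.1. Notation and auxiliary results

The weights $w_k$ remain arbitrary until §2.3. Put
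$$c_k(\mathbf t)=|w_k(\mathbf t)|\,\sigma(t_k)^{1/2},\qquad Y_t(u)=\frac{\mathbb I_{\{u\le t\}}-t}{\sigma(t)}.$$
For a fixed $\mathbf t\in(0,1)^d$, let $\mathbf S_n$ be the vector with coordinates $S_n(k)=\sum_{i\le n}Y_{t_k}(U_i(k))$. Each coordinate is a random walk with bounded standardized steps, and
$$\Phi(\mathbf f_n)\ge\sum_k|w_k(\mathbf t)|\,|f_{n;k}(t_k)|^{1/2}=\Psi_{\mathbf c(\mathbf t)}(\mathbf S_n/b_n).\tag{2.1}$$
Lower bounds will be proved for a fixed $\mathbf t$. They extend to the maximum over $[0,1]^d$ by using a countable dense set.

We write $n_j=j^j$, so that $n_{j-1}/n_j\le1/j$ and $\log\log n_j\sim\log j$. We also use the Dvoretzky–Kiefer–Wolfowitz [DKW] inequality $\mathbb P(\|\alpha_n\|>x)\le2e^{-2x^2}$ (see [17]) and the following facts.

**Fact 4.** (a) (See [8].) Let $\Sigma_n$ be the partial sums of bounded, centered i.i.d. vectors with covariance $\Gamma$. Almost surely, $\Sigma_n/b_n$ is bounded and has limit set $\{\Gamma^{1/2}\mathbf x:|\mathbf x|\le1\}$.

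(b) (See [9].) If a martingale $M_n$ has uniformly bounded differences, with conditional variances at most $s^2$, then $\limsup M_n/b_n\le s$ almost surely.

**Fact 5** (Liggett, Schonmann and Stacey [14]). For each $\pi\in(0,1)$ there is $p>0$ with the following property. Every $1$-dependent $\{0,1\}$-valued sequence $\eta_j$ with $\mathbb P(\eta_j=1)\le p$ can be defined jointly with i.i.d. Bernoulli$(\pi)$ variables $\chi_j$ so that $\eta_j\le\chi_j$ for all $j$.

The first lemma is a form of the classical change-of-measure argument for the law of the iterated logarithm.

**Lemma 2.1.** *Let $\mathbf Y_i\in\mathbb R^d$ and, for each $n$, $\xi_{n,i}\in\mathbb R$ be martingale differences for one filtration, all bounded by one constant. Write $\mathbb E_i$ for the conditional expectations. Suppose that $\sum_{i\le n}\mathbb E_{i-1}\xi_{n,i}^2\le n$, and put $\mathbf z_n=n^{-1}\sum_{i\le n}\mathbb E_{i-1}(\xi_{n,i}\mathbf Y_i)$. Then, almost surely,*
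$$\liminf_{n\to\infty}\Big|b_n^{-1}\sum_{i\le n}\mathbf Y_i-\mathbf z_n\Big|=0.$$

**Proof.** Fix $0<\gamma<1$ and $\delta>0$. For large $j$, put $n=n_j$, $n'=n_{j-1}$, $\lambda=\gamma b_n/n$, and
$$D=\prod_{n'<i\le n}(1+\lambda\xi_{n,i})>0.$$
Under the probability measure with density $D$, the compensator of $\sum_{n'<i\le n}\mathbf Y_i$ is
$$\lambda\sum_{n'<i\le n}\mathbb E_{i-1}(\xi_{n,i}\mathbf Y_i)=\gamma b_n\mathbf z_n+o(b_n).$$
The compensator of $\log D$ is
$$\sum_{n'<i\le n}\mathbb E_{i-1}\{(1+\lambda\xi_{n,i})\log(1+\lambda\xi_{n,i})\}\le\tfrac12n\lambda^2+O(n\lambda^3)=(\gamma^2+o(1))\log j.$$
The two martingale parts have conditional variances $O(n)=o(b_n^2)$ and $O(\log j)$, respectively. All these error bounds are nonrandom.

By Chebyshev's inequality, for large $j$ the event
$$E_j=\Big\{\Big|b_n^{-1}\sum_{n'<i\le n}\mathbf Y_i-\gamma\mathbf z_n\Big|\le\delta,\ \ D\le j\Big\}$$
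has probability at least $1/2$ under the new measure, given the past at time $n'$. Its conditional probability under $\mathbb P$ is therefore at least $1/(2j)$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur.

Azuma's inequality gives $\sum_{i\le n_{j-1}}\mathbf Y_i=o(b_{n_j})$ almost surely. Since $\mathbf z_n$ is bounded, the result follows on letting $\gamma\uparrow1$ and $\delta\downarrow0$. □

**Lemma 2.2.** *Let $A\ge0$. Suppose that, for each $j\geq1$, some coupling has $\Lambda\le A+1/j$ almost surely. Then some coupling has $\Lambda\le A$ almost surely. If the given couplings have constant look-aheads $m^{(j)}$, and $m_n\to\infty$, the new coupling can be chosen with look-ahead $m_n$.*

**Proof.** The process $\mathbf H_n=b_n\mathbf f_n$ is additive in the observations. For the $j$th coupling, choose a constant $D_j\geq0$ such that, with probability at least $1-j^{-2}$,
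$$\Phi(\mathbf H^{(j)}_n)\le(A+2/j)\,b_n^{1/2}+D_j\quad\text{for all }n.$$
Choose $N_1<N_2<\cdots$ with $\log\log N_j\ge j$ and $b_{N_j}^{1/2}\ge jD_j$. For the last assertion, require also that $m_n\ge m^{(j)}$ for $n\ge N_j$.

Use independent sequences up to time $N_1$. On $(N_j,N_{j+1}]$, use an initial segment of the $j$th coupling. Take all these pieces independent. The result is a coupling, and it has the required look-ahead.

By the DKW inequality, $\mathbf f_{N_j}\to0$ almost surely. Subadditivity and the Borel–Cantelli lemma give, for all large $j$,
$$\Phi(\mathbf f_n)\le\Phi(\mathbf f_{N_j})+A+3/j\qquad\text{for }N_j<n\le N_{j+1}.\qquad\square$$

**Lemma 2.3.** *If $1\ge s_1\ge\dots\ge s_d\ge0$, there are signs $\epsilon_k$ with $|\sum_k\epsilon_k2^{k-1}s_k|\le1$.*

**Proof.** The numbers $u_k=2^{k-1}s_k$ satisfy $u_k\le1+\sum_{l<k}u_l$. Choose $\epsilon_d,\dots,\epsilon_1$ in this order, each opposite to the sign of the sum obtained so far. Downward induction gives $|\sum_{l\ge k}\epsilon_lu_l|\le1+\sum_{l<k}u_l$. Take $k=1$. □

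### 2.2. Main results

By Corollary 1.1, the Bahadur–Kiefer constant for the weights $w_k$ is $2^{1/4}\Lambda$. We now minimize $\Lambda$ over three classes of couplings. Maxima in $\mathbf t$ are taken over $[0,1]^d$.

**Theorem 2.1.** *For every $m$-dependent coupling, almost surely,*
$$\Lambda\ge\max_{\mathbf t}\|\mathbf c(\mathbf t)\|_{4/3}.\tag{2.2}$$
*If the $\mathbf U_i$ are i.i.d., and $\Gamma(\mathbf t)$ is the covariance matrix of $(Y_{t_k}(U_1(k)))_{k\le d}$, then, almost surely,*
$$\Lambda=\sup_{\mathbf t\in(0,1)^d}\mathcal P(\mathbf c(\mathbf t),\Gamma(\mathbf t)).\tag{2.3}$$
*In particular, equality holds in (2.2) for i.i.d. vectors with pairwise independent coordinates.*

**Proof.** In the i.i.d. case, Fact 4(a) shows that the upper limit of the right-hand side of (2.1) is $\mathcal P(\mathbf c(\mathbf t),\Gamma(\mathbf t))$. By (1.8), restricting the supremum in $\Phi(\mathbf f_n)$ to a fine finite grid in $(0,1)^d$ causes an arbitrarily small asymptotic error. This proves (2.3), and the last assertion follows because then $\Gamma(\mathbf t)=I$.

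For (2.2), fix $\mathbf t$ and write $\mathbf c=\mathbf c(\mathbf t)$. Divide time into consecutive groups of $p+m$ indices. Let $p^{1/2}\mathbf Y_i$ be the increment of $\mathbf S$ over the first $p$ indices of the $i$th group. The $\mathbf Y_i$ are independent, bounded and centered, and their covariance matrices have unit diagonal. Let $\Gamma_n$ be the average of the first $n$ of these matrices.

For $0<\delta<1$, put $\widetilde\Gamma_n=(1-\delta)\Gamma_n+\delta I$. By (1.5), there is $\mathbf y_n$ with
$$\mathbf y_n'\widetilde\Gamma_n\mathbf y_n\le1,\qquad\Psi_{\mathbf c}(\widetilde\Gamma_n\mathbf y_n)\ge\|\mathbf c\|_{4/3}.$$
In particular, $|\mathbf y_n|\le\delta^{-1/2}$. Lemma 2.1 applies with $\xi_{n,i}=(1-\delta)\mathbf y_n'\mathbf Y_i$. The vector $\mathbf z_n=(1-\delta)\Gamma_n\mathbf y_n$ is within $\delta^{1/2}$ of $\widetilde\Gamma_n\mathbf y_n$. Since $\Psi_{\mathbf c}$ is uniformly continuous, letting $\delta\downarrow0$ gives
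$$\limsup_{n\to\infty}\Psi_{\mathbf c}\Big(b_n^{-1}\sum_{i\le n}\mathbf Y_i\Big)\ge\|\mathbf c\|_{4/3}.$$

At time $N=n(p+m)$, we have $p^{1/2}b_n/b_N\to(p/(p+m))^{1/2}$. The omitted indices contribute to $S_N(k)$ a sum of $nm$ standardized i.i.d. variables. By Fact 4(a), this sum is at most $\{(m/(p+m))^{1/2}+o(1)\}b_N$ in absolute value. Use (2.1) and let $p\to\infty$. □

For $\mathbf c\in[0,\infty)^d$ with decreasing rearrangement $c_{(1)}\ge\dots\ge c_{(d)}$, put
$$\|\mathbf c\|_*=\Big\{\sum_{k=1}^d2^{1-k}c_{(k)}^2\Big\}^{1/2}.$$
No other ordering of the coordinates gives a larger sum.

**Theorem 2.2.** *For every coupling with look-ahead $m_n=o(n)$, almost surely,*
$$\Lambda\ge\max_{\mathbf t}\|\mathbf c(\mathbf t)\|_*.\tag{2.4}$$
*Couplings with constant look-ahead come arbitrarily close to this bound. For each sequence $m_n\to\infty$ with $m_n=o(n)$, some coupling with look-ahead $m_n$ attains it almost surely.*

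**Proof.** *Step 1: the lower bound.* We look for stretches of time in which the coordinates move away from zero one after another. During each move, the other coordinates are unlikely to travel farther than the one being moved.

Fix $\mathbf t$, and number the coordinates so that $c_1\ge\dots\ge c_d$. Choose $x_k>0$ with $\sum2^{k-1}x_k=1$. Define $\ell_d,\dots,\ell_1$ by
$$\ell_k=x_k+\sum_{l>k}\ell_l.$$
Since $\sum_{l\ge k}\ell_l=x_k+2\sum_{l>k}\ell_l$, we have $\sum_k\ell_k=1$.

For $n=n_j$ with $j$ large, put $\nu_0=n_{j-1}$, $\nu_k=\lfloor n(\ell_1+\dots+\ell_k)\rfloor$, and $g=\max_{i\le n}m_i=o(n)$. Let
$$\boldsymbol\Delta_k=\mathbf S_{\nu_k}-\mathbf S_{\nu_{k-1}+g}.$$
Each single coordinate $\Delta_k(l)$ is independent of $\mathcal G_{\nu_{k-1}}$, and is a sum of $(\ell_k+o(1))n$ standardized i.i.d. variables. By Fact 3, for fixed $0<\gamma\le1$,
$$\mathbb P\big(\pm\Delta_k(l)\ge\gamma\ell_kb_n\big)=j^{-\gamma^2\ell_k+o(1)}.$$

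Fix $\gamma<1$. Let $\epsilon_k$ be the sign of $S_{\nu_{k-1}}(k)$, taken as $1$ at zero, and set
$$E_{j,k}=\Big\{\epsilon_k\Delta_k(k)\ge\gamma\ell_kb_n,\ \ \max_l|\Delta_k(l)|\le\ell_kb_n\Big\}.$$
The union bound gives, for large $j$,
$$\mathbb P(E_{j,k}\mid\mathcal G_{\nu_{k-1}})\ge j^{-\gamma^2\ell_k+o(1)}-2d\,j^{-\ell_k+o(1)}\ge j^{-\ell_k}.$$
Hence $\mathbb P(\bigcap_kE_{j,k}\mid\mathcal G_{n_{j-1}})\ge1/j$. By Lévy's lemma, these intersections occur infinitely often.

By Hoeffding's inequality and the Borel–Cantelli lemma, the increments over the $d$ gaps of length $g$ are $o(b_{n_j})$ almost surely. Thus, for infinitely many $j$ and simultaneously for all $k$,
$$\frac{\epsilon_kS_n(k)}{b_n}\ge\gamma\ell_k-\sum_{l>k}\ell_l-o(1)\ge x_k-(1-\gamma)-o(1).$$
Letting $\gamma\uparrow1$ in (2.1) gives $\Lambda\ge\sum c_kx_k^{1/2}$. By the Cauchy–Schwarz inequality, the supremum of this sum over the admissible $x_k$ is $\|\mathbf c\|_*$. This proves (2.4).

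*Step 2: the construction.* We use a block form of synchronous and reflection coupling (compare [15]), with the signs supplied by Lemma 2.3.

Fix an integer $q\ge2$ and $\delta>0$. Let the components of $\varphi:(0,1)\to\mathbb R^{q-1}$ be an orthonormal basis of the centered functions that are constant on each interval $((i-1)/q,i/q]$. For each grid point $s=i/q$,
$$\mathbb I_{\{u\le s\}}-s=\mathbf v_s'\varphi(u),\qquad\text{where }|\mathbf v_s|=\sigma(s).\tag{2.5}$$
The central limit theorem holds with convergence of second moments. So, for some $m$, there is a joint law of a standard normal vector $Z\in\mathbb R^{q-1}$ and i.i.d. uniform variables $U_1,\dots,U_m$ such that
$$\mathbb E\Big|m^{-1/2}\sum_{i\le m}\varphi(U_i)-Z\Big|^2\le\delta^2.\tag{2.6}$$
Let $\mu(z,\cdot)$ be the conditional law of $(U_1,\dots,U_m)$ given $Z=z$.

Suppose that $r\ge0$ blocks of $m$ vectors have been constructed. Put
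$$X_r(k)=m^{-1/2}\sum_{i\le rm}\varphi(U_i(k)),\qquad g_r(k)=\{|X_r(k)|^2+r+1\}^{1/2}.$$
Rank the coordinates by decreasing $|X_r(k)|$, breaking ties by index. Give them the weights $1,2,\dots,2^{d-1}$ in this order, and let $\theta_k=\theta_{r,k}$ be the weight of coordinate $k$. The ratio $|X_r(k)|/g_r(k)$ is at most $1$ and increases with $|X_r(k)|$. Lemma 2.3 therefore provides signs with
$$\Big|\sum_k\epsilon_k\theta_k\frac{|X_r(k)|}{g_r(k)}\Big|\le1.\tag{2.7}$$

Choose orthogonal matrices $O_k$, measurably in the past, with $O_k'X_r(k)=\epsilon_k|X_r(k)|\,\mathbf e_1$, where $\mathbf e_1$ is the first basis vector. Draw one new standard normal vector $Z$. For each $k$, draw the next $m$ terms of the $k$th sequence from $\mu(O_kZ,\cdot)$.

Given $\mathcal G_{rm}$, each $O_kZ$ is standard normal, so these $m$ terms are i.i.d. uniform. By successive conditioning, $\{U_i(k):i>rm\}$ is i.i.d. uniform and independent of $\mathcal G_{rm}$. We have thus defined a coupling with look-ahead $m$.

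*Step 3: the upper bound.* Put $V_r=\sum_k\theta_{r,k}g_r(k)$. Among all assignments of the weights $1,\dots,2^{d-1}$, the one used minimizes this sum. Hence $V_{r+1}\le\sum_k\theta_{r,k}g_{r+1}(k)$.

The vectors $\xi(k)=X_{r+1}(k)-X_r(k)$ are uniformly bounded. By concavity of the square root,
$$g_{r+1}(k)\le g_r(k)+\frac{X_r(k)'\xi(k)}{g_r(k)}+\frac{|\xi(k)|^2+1}{2\sqrt{r+1}}.$$
Therefore
$$V_{r+1}\le V_r+\eta_{r+1}+O\big((r+1)^{-1/2}\big),\qquad\eta_{r+1}=\sum_k\theta_k\frac{X_r(k)'\xi(k)}{g_r(k)}.$$

The $\eta_r$ are bounded martingale differences. Replacing each $\xi(k)$ by $O_kZ$ turns $\eta_{r+1}$ into $\mathbf e_1'Z$ times the sum in (2.7). By (2.6), the conditional $L^2$ norm of $\eta_{r+1}$ is therefore at most $1+2^d\delta$. The remainders add up to $O(\sqrt r)=o(b_r)$, so Fact 4(b) yields
$$\limsup_{r\to\infty}V_r/b_r\le1+2^d\delta.\tag{2.8}$$

Now let $r=\lfloor n/m\rfloor$ and $x_k=|X_r(k)|/b_r$, and note that $b_n\sim m^{1/2}b_r$. Every $t$ lies within $1/q$ of a grid point $s$ with $\sigma(s)\le\sigma(t)$. By (2.5) and (1.8), uniformly in $t$,
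$$|f_{n;k}(t)|\le\sigma(t)x_k+q^{-1/2}+o(1).$$
Also, for every $\mathbf c$,
$$\sum_kc_kx_k^{1/2}\le\Big(\sum_k\frac{c_k^2}{\theta_k}\Big)^{1/2}\Big(\sum_k\theta_kx_k\Big)^{1/2}\le\|\mathbf c\|_*\,(V_r/b_r)^{1/2}.$$
Together with (2.8), these bounds give
$$\Lambda\le(1+2^d\delta)^{1/2}\max_{\mathbf t}\|\mathbf c(\mathbf t)\|_*+Wq^{-1/4}.$$
Since $\delta$ and $q$ are arbitrary, the second assertion follows. The third follows from Lemma 2.2 and (2.4). □

**Theorem 2.3.** *For every coupling, almost surely,*
$$\max_{\mathbf t}\|\mathbf c(\mathbf t)\|_\infty\le\Lambda\le\max_{\mathbf t}\|\mathbf c(\mathbf t)\|_1.\tag{2.9}$$
*Some coupling attains the lower bound almost surely.*

**Proof.** The lower bound follows from (2.1) and the law of the iterated logarithm for one coordinate. The upper bound follows from (1.8).

To approach the lower bound, we keep the large excursions of different sequences apart, in the spirit of the avoidance couplings of [2]. Fix $0<\delta<1$ and an integer $\theta\ge\delta^{-2}$. For one uniform sequence, let $H_n=n^{1/2}\alpha_n$ and
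$$A_j=\Big\{\max_{\theta^j<n\le\theta^{j+1}}\|H_n-H_{\theta^j}\|>\delta b_{\theta^j}\Big\}.$$
These events are independent. The DKW inequality gives $\mathbb E\|H_n\|=O(\sqrt n)$, so $\mathbb P(A_j)\to0$ by Doob's maximal inequality.

The indicators $\eta_j$ of $A_{j-1}\cup A_j$ are $1$-dependent. By Fact 5, for some $j_0$, the uniform sequence can be defined jointly with i.i.d. Bernoulli$(1/d)$ variables $\chi_j\ge\eta_j$, $j\ge j_0$. Let $\mu(\chi,\cdot)$ be the conditional law of the whole sequence given $\chi=(\chi_j)$.

Take i.i.d. labels $\iota_j$, uniform on $\{1,\dots,d\}$. Draw the $k$th sequence from $\mu(\chi,\cdot)$ with $\chi_j=\mathbb I_{\{\iota_j=k\}}$. Each sequence has the correct law, so this is a coupling.

Let $\theta^j<n\le\theta^{j+1}$ with $j$ large. If $k\ne\iota_j$, neither $A_{j-1}$ nor $A_j$ occurs for the $k$th sequence. By (1.8),
$$\|H_{n;k}\|\le\|H_{\theta^{j-1};k}\|+2\delta b_n\le b_{\theta^{j-1}}+2\delta b_n\le3\delta b_n.$$
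For $k=\iota_j$, use the first bound in (1.8). We obtain $\Lambda\le\max_{\mathbf t}\|\mathbf c(\mathbf t)\|_\infty+W(3\delta)^{1/2}$. Lemma 2.2 completes the proof. □

**Remark 2.1.** 1°. For $w_k\equiv1$, the minimal values of (1.10) given by Theorems 2.1, 2.2 and 2.3 are Kiefer's constant $2^{-1/4}$ multiplied by
$$d^{3/4},\qquad(2-2^{1-d})^{1/2},\qquad1,$$
respectively.

2°. Suppose that a copula $C$ has continuous partial derivatives on $[0,1]^d$, and take $w_k=\partial C/\partial t_k$. Let $\boldsymbol\alpha_n$ be the multivariate empirical process of an i.i.d. sample from $C$. The sum in (1.10) is the difference between the two first-order expansions $\boldsymbol\alpha_n+\sum w_k\beta_{n;k}$ and $\boldsymbol\alpha_n-\sum w_k\alpha_{n;k}$ of the empirical copula process, and (2.3) gives its exact constant. In Theorem 1.1, by contrast, the weights of [6] stay fixed while the dependence varies.

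### 2.3. Proof of Theorem 1.1

From now on $w_k(\mathbf t)=\prod_{j\ne k}t_j$, so that $\mathcal L=2^{1/4}\Lambda$. Put $\mathcal M=2^{-1/4}K_d$ and $\boldsymbol\tau=(\tau,\dots,\tau)$.

The maximum in the next lemma was computed in [6]. We give a proof because we need uniqueness, and because the function arising from the Lagrange equations is not monotone.

**Lemma 2.4.** *The maximum of $\|\mathbf c(\mathbf t)\|_{4/3}$ is $\mathcal M$. It is attained only at $\boldsymbol\tau$, where $c_k(\boldsymbol\tau)=d^{-3/4}\mathcal M$ for all $k$.*

**Proof.** The function vanishes if some $t_k=0$. Otherwise,
$$\|\mathbf c(\mathbf t)\|_{4/3}^{4/3}=(t_1\cdots t_d)^{4/3}\sum_kg(t_k),\qquad g(t)=(1-t)^{1/3}/t.$$
Since $g$ has slope $-\infty$ at $1$, every maximizer lies in $(0,1)^d$. Differentiation shows that, at a maximizer,
$$\frac{g(t_k)}{\sum_jg(t_j)}=\lambda(t_k),\qquad\text{where }\lambda(t)=\frac{4(1-t)}{3-2t}.$$
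Thus $\sum_k\lambda(t_k)=1$. Moreover, the function
$$\psi(t)=\Big(\frac{\lambda(t)}{4g(t)}\Big)^3=\frac{t^3(1-t)^2}{(3-2t)^3}$$
takes the same value at all the $t_k$.

The derivative of $\psi$ has the sign of $3-4t$. The function $\lambda$ is decreasing, and at the points $\frac12,\frac7{10},\frac34,\frac9{10},\frac{13}{14}$ it equals $1,\frac34,\frac23,\frac13,\frac14$. In particular, all $t_k>\frac12$. There are two cases to exclude.

- If $t_1<\frac7{10}$, then $t_2>\frac{13}{14}$, and $\psi(t_2)<\psi(\frac{13}{14})<0.003<\psi(\frac12)<\psi(t_1)$.
- If $\frac7{10}\le t_1<\frac34$, then $t_2>\frac9{10}$, and $\psi(t_2)<\psi(\frac9{10})<0.005<\psi(\frac7{10})\le\psi(t_1)$.

Both contradict $\psi(t_1)=\psi(t_2)$. By symmetry, all the $t_k$ lie in $[\frac34,1)$, where $\psi$ is injective. Hence they are equal, and $\lambda(t_k)=1/d$ gives $t_k=\tau$. The maximum is $d^{3/4}\tau^{d-3/4}(1-\tau)^{1/4}=\mathcal M$. □

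*Proof of* (i) *and* (iv). Theorem 2.1 and Lemma 2.4 give $\mathcal L\ge K_d$ for $m$-dependent couplings, with equality under independence. Taking $\mathbf t=\boldsymbol\tau$ in (2.3) and applying (1.6) gives (1.4).

We have $\max_{\mathbf t}\|\mathbf c(\mathbf t)\|_\infty=2^{-1/2}$, attained at $(\frac12,1,\dots,1)$. Also, $\|\mathbf c\|_1\le d^{1/4}\|\mathbf c\|_{4/3}$. So Theorem 2.3 gives both bounds in (iv) and shows that the lower one is attained. When the $d$ sequences are identical, $\Gamma(\boldsymbol\tau)=\mathbf 1\mathbf 1'$, and (2.3) shows that the upper one is attained.

Mixing this last copula with the independence copula replaces $\Gamma(\mathbf t)$ by $s\Gamma(\mathbf t)+(1-s)I$, where $0\le s\le1$. Since $\mathcal P$ is uniformly continuous on compact sets, (2.3) is continuous in $s$. Hence every value in $[K_d,d^{1/4}K_d]$ occurs.

*Proof of* (iii). Permuting the $t_k$ permutes the $c_k(\mathbf t)$. Therefore $K_d^*=2^{1/4}\max_{\mathbf t}\|\mathbf c(\mathbf t)\|_*$, and Theorem 2.2 applies.

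Since $c_k^2\le\frac12$, we have $K_d^*<2^{1/4}$. Next, $\|\mathbf c\|_*\le\|\mathbf c\|_{4/3}$, with strict inequality at $\mathbf c(\boldsymbol\tau)$, so Lemma 2.4 gives $K_d^*<K_d$. Finally, at $\mathbf t=(\frac12,1-s,1,\dots,1)$, the sum in (1.3) equals $\frac12(1-s)^2+\frac18\sqrt{s(1-s)}$. This exceeds $\frac12$ for small $s>0$, so $K_d^*>2^{-1/4}$.

*Proof of the lower bound in* (ii). Let $B_i=\{U_i(k)\le\tau\text{ for all }k\}$ and $\pi_i=\mathbb P(B_i\mid\mathcal G_{i-1})$. The conditional marginals are uniform, so $0<1-d(1-\tau)\le\pi_i\le\tau$. Thus the variables
$$\xi_i=\frac{\mathbb I_{B_i}-\pi_i}{\sqrt{\pi_i(1-\pi_i)}}$$
are bounded martingale differences with conditional variance $1$. For each $k$,
$$\mathbb E\big(\xi_iY_\tau(U_i(k))\mid\mathcal G_{i-1}\big)=\Big\{\frac{\pi_i}{1-\pi_i}\cdot\frac{1-\tau}\tau\Big\}^{1/2}\ge\Big\{\frac{3d-2}{d(4d-3)}\Big\}^{1/2}.$$
Lemma 2.1 and (2.1), applied at $\boldsymbol\tau$, give $\Lambda\ge\{(3d-2)/(4d-3)\}^{1/4}\mathcal M$. The factor exceeds $(3/4)^{1/4}>0.93$.

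*The example in* (ii). Let $\mathbf S_n$ correspond to $\mathbf t=\boldsymbol\tau$, and let $\epsilon_n$ be the sign of $S_n(1)S_n(2)$. Fix $0<\delta\le\|Y_\tau\|^{-2}$. Given $\mathcal G_n$, let $\mathbf U_{n+1}$ have the copula density
$$1-\delta\,\epsilon_nY_\tau(u_1)Y_\tau(u_2).$$
This defines a coupling with look-ahead $0$. We show that it has $\Lambda<\mathcal M$ when $\delta$ is small.

Take $\varphi$ as in (2.5), with $q$ a multiple of $4d-2$ and with first component $Y_\tau$. Let $X_n\in\mathbb R^{d(q-1)}$ collect the sums $\sum_{i\le n}\varphi(U_i(k))$, $k\le d$. Number its coordinates so that the first two are $S_n(1)$ and $S_n(2)$. Then $X_n$ is a martingale with bounded differences, and the conditional covariance of $X_{n+1}-X_n$ is
$$\Gamma=I-\delta\epsilon_n(\mathbf e_1\mathbf e_2'+\mathbf e_2\mathbf e_1').$$

For $s\ge1$, put $g_k=(x_k^2+s)^{1/2}$ and $F(x,s)=(|x|^2+s+\delta g_1g_2)^{1/2}$. Then $\sqrt s\le g_k\le F$, and
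$$F\,\nabla_xF=x+\tfrac\delta2v,\qquad v=(x_1g_2/g_1,\ x_2g_1/g_2,\ 0,\dots,0),\qquad|v|\le2F.$$
The entries of $\nabla_xv$ are at most $F/\sqrt s$ in absolute value. Direct differentiation then shows that $\nabla_xF$ is bounded, and that $\nabla_x^2F$ and $\partial_sF$ are $O(s^{-1/2})$ uniformly in $x$.

Each $v_k$ has the sign of $x_k$, and
$$x'v-2|x_1x_2|=g_1g_2\big(|x_1|/g_1-|x_2|/g_2\big)^2\le g_1g_2.$$
Hence, at $x=X_n$,
$$F^2\,(\nabla_xF)'\,\Gamma\,\nabla_xF\le|x|^2+\delta x'v+\delta^2F^2-2\delta|x_1x_2|\le(1+\delta^2)F^2.$$
By Taylor's formula, $F(X_n,n+1)$ is within $O(\sqrt n)$ of a martingale with bounded differences and conditional variances at most $1+\delta^2$. Fact 4(b) gives, almost surely,
$$\limsup_{n\to\infty}\ b_n^{-2}\big\{|X_n|^2+\delta|S_n(1)S_n(2)|\big\}\le1+\delta^2.$$

If $\mathbf f_n\to\mathbf f$ along a subsequence, then $X_n/b_n$ converges to the vector of coefficients $\int\varphi\,\dot f_k$. The coupling does not depend on $q$, so we may let $q\to\infty$. Almost surely, every limit point $\mathbf f\in\mathcal F^d$ of $\mathbf f_n$ therefore satisfies
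$$\sum_k\mathcal I(f_k)+\delta\,\frac{|f_1(\tau)f_2(\tau)|}{\sigma(\tau)^2}\le1+\delta^2.\tag{2.10}$$
Since $\Lambda$ is the value of $\Phi$ at some limit point, it remains to show that (2.10) implies $\Phi(\mathbf f)<\mathcal M$ for small $\delta$.

By Hölder's inequality,
$$\sum_kw_k(\mathbf t)|f_k(t_k)|^{1/2}\le\sum_kc_k(\mathbf t)\,\mathcal I(f_k)^{1/4}\le\|\mathbf c(\mathbf t)\|_{4/3}\Big\{\sum_k\mathcal I(f_k)\Big\}^{1/4}.\tag{2.11}$$
Suppose that, for a sequence $\delta\downarrow0$, some $\mathbf f^\delta\in\mathcal F^d$ satisfies both (2.10) and $\Phi(\mathbf f^\delta)\ge\mathcal M$. By (2.11), $\sum\mathcal I(f_k^\delta)\ge1$, so (2.10) gives $|f_1^\delta(\tau)f_2^\delta(\tau)|\le\delta$. By compactness of $\mathcal F$ and lower semicontinuity of $\mathcal I$, there is a limit $\mathbf f$ with
$$\sum_k\mathcal I(f_k)\le1,\qquad\Phi(\mathbf f)\ge\mathcal M,\qquad f_1(\tau)f_2(\tau)=0.$$

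By (2.11) and Lemma 2.4, the supremum defining $\Phi(\mathbf f)$ must be attained at $\boldsymbol\tau$. At that point one term of the sum vanishes. Hölder's inequality for the other $d-1$ terms gives $\Phi(\mathbf f)\le(1-1/d)^{3/4}\mathcal M$, a contradiction. This proves (ii), and with it Theorem 1.1. □
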